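# Size Bounds for Node-Weight Formulations as Strong as the Steiner Arborescence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Rooted Maximum Node-Weight Connected Subgraph Problem* (RMWCS) only the nodes carry weights. It is therefore natural to look for small models that keep the LP bounds of the Steiner arborescence model. On a graph with $n$ nodes and $m$ edges, the multi-commodity flow model does so with $O(nm)$ variables and inequalities. We show that this is essentially optimal in the worst case.

Fix $\delta>0$, let $n$ be large and let $n^{1+\delta}\le m\le n^2$. We construct an undirected graph with at most $n$ nodes and $m$ edges with the following property. Every linear relaxation that is chosen independently of the weights, and is at least as strong as the arborescence model for all node weights, has $M=\Omega(nm)$ inequalities and $\Omega(nm/(\log M)^{O(1)})$ variables. For dense graphs, such a relaxation of polynomial size thus needs a nearly cubic number of variables, although the objective has only $n$ coefficients. With terminals and a cardinality constraint, the same bounds hold for relaxations that are only required to prove a fixed fraction of the arborescence bound.

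## 1. Introduction

We study linear models for the following problem. We are given a graph with a root, a possibly empty set of terminals, and node weights of arbitrary sign. We seek a connected subgraph of maximum weight that contains the root and the terminals. This is the RMWCS. In its budget-constrained version, the B-RMWCS, nodes also have non-negative costs and the total cost is limited.

Dilkina and Gomes [5] model the problem as a Steiner arborescence problem, with arc variables and exponentially many cut inequalities. A multi-commodity flow model of size $O(nm)$ gives the same LP bounds [5, 15]. Álvarez-Miranda, Ljubić and Mutzel [1] observe that the arcs play no role in the objective, and they propose models on node variables alone. They state that their node-separator model is as strong as the arborescence model, and they report that the smaller number of variables is an advantage on dense graphs. Rehfeldt, Franz and Koch [11] later showed that the arborescence model is in fact strictly stronger. Further inequalities in the node space are studied in [14].

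This leaves open whether some other model achieves the aim of [1], perhaps with different auxiliary variables. Such a model need not describe the arborescence relaxation. It only has to match its bounds on node weights.

The closest lower bound that we know is recent: the spanning tree polytope of $K_n$ has extension complexity $\Omega(n^3/\log^7 n)$ [10]. This restricts models that reproduce the arborescence relaxation in the *arc* space. In the node space, however, all spanning trees project to one point. Subdividing the edges moves their weights onto nodes, but it squares the number of nodes and so halves the exponent. Moreover, a bound on extension complexity does not exclude a model with few variables and a larger polynomial number of inequalities.

**Our Contribution.** We prove two worst-case lower bounds for weight-independent relaxations that match the arborescence model on node weights. Both hold at every density $n^{1+\delta}\le m\le n^2$, for fixed $\delta>0$.

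- The number $M$ of inequalities is $\Omega(nm)$. The flow model is therefore optimal up to a constant factor.
- The number of variables is $\Omega(nm/(\log M)^{O(1)})$. Saving a fixed power of $n$ in the number of variables therefore requires $2^{n^{\Omega(1)}}$ inequalities.

We also give acyclic digraphs on which the node-separator relaxation has $O(n)$ inequalities, while matching the arborescence model takes $\Omega(n^3)$.

The proofs use the factorization method of Yannakakis [16], in its form for relaxations [3]. They follow the approach of transferring lower bounds from local reasoning to arbitrary LPs [4, 7, 8]. Our weights count violated constraints of a Tseitin system [13], an idea used for extension complexity by Göös, Jain and Watson [6]. The transfer theorems of [4, 7, 8] lose constant factors in the exponent, so we prove one that loses only a constant factor in the size. The bound on variables needs a separate dimension argument.

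**Outline of the Paper.** Section 2 recalls the models and states the main result. Section 3 constructs the instances. The lower bounds and their consequences are proved in Section 4.

## 2. MIP Formulations and Their Size

**Definitions and Notation.** Let $G$ have node set $V\cup\{r\}$, root $r$, terminals $R\subseteq V$, weights $p$, costs $c$ and budget $B$. An undirected edge stands for two opposite arcs. We write $\delta^-(S)$ for the set of arcs entering $S$, and $z(S,S')$ for the sum of $z$ over the arcs from $S$ to $S'$. The LP relaxation of the arborescence model $(SA_r)$ maximizes $p^Ty$ subject to $0\le y,z\le 1$ and

$$z(\delta^-(v))=y_v\qquad \forall v\in V,\tag{1}$$
$$z(\delta^-(S))\ge y_v\qquad \forall v\in S\subseteq V,\tag{2}$$
$$y_v=1\quad \forall v\in R,\qquad c^Ty\le B.\tag{3}$$

Its value is denoted by $v_{LP}(SA_r)$. For the RMWCS the budget constraint is omitted. The node-separator model $(CUT_r)$ of [1] replaces (1) and (2) by $y(N)\ge y_v$, for every $v$ and every $N\subseteq V\setminus\{v\}$ that separates $v$ from $r$.

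A *relaxation* is a system of linear equations and inequalities, in $y$ and any auxiliary variables, such that the incidence vector of every feasible subgraph extends to a solution. It may have arbitrary real coefficients and may depend on $G,R,c,B$ in any way, but not on $p$. Its *value* is the supremum of $p^Ty$ over its solutions. Bounds on variables count as inequalities.

**Theorem 1.** *Fix $\delta,\varepsilon\in(0,1]$. There are constants $c_0,C>0$ such that the following holds for all sufficiently large $n$ and all $m$ with $n^{1+\delta}\le m\le n^2$. There are a feasible B-RMWCS instance with unit costs, on an undirected graph with at most $n$ nodes and $m$ edges, and a set $\mathcal W\subseteq\{0,-1\}^V$ of weight vectors, such that:*

*(a) $v_{LP}(SA_r)\le-1$ for every $p\in\mathcal W$.*

*(b) If a relaxation with $M$ inequalities and $d$ variables has value at most $-\varepsilon$ for every $p\in\mathcal W$, then*
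$$M\ge c_0\,nm\qquad\text{and}\qquad d\ge c_0\,\frac{nm}{(\log M)^C}.$$

The inequalities $y\ge0$ alone prove the bound $0$ for these weights. So a relaxation of size $o(nm)$ is, on some of them, hardly better than the trivial one.

## 3. The Instances

The solutions we use encode a circular bit string, which is read through a sliding window. The weights charge one unit for each violated equation of an unsatisfiable parity system. The model $(SA_r)$ detects the contradiction by following one parity around the circle.

Let $h\ge1$ and $q=2h+1$. Let $s,t$ be integers with $s$ even and $2\le s\le t\le hs$, and put $\Lambda=2^{2t+s}$. In what follows, constants may depend on $h$ and $\varepsilon$, but not on $s$ or $t$.

### 3.1 The Graph

Consider $qs$ positions on a circle. Define the *windows* $W_j=[js,js+t)$ for $j=0,\dots,q$, so that $W_q=W_0$. Define the *segments* $K_j=W_{j-1}\cup W_j$ for $j=1,\dots,q$.

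Cut the circle before every position congruent to $0$, $s/2$ or $t$ modulo $s$. This gives *blocks* $1,\dots,k$, where $k\le3q$, with lengths $\ell_i\le s/2$. We regard windows and segments as sets of blocks. Let $\Omega_i=\{0,1\}^{\ell_i}$ and $\Omega=\prod_i\Omega_i$. For a set $X$ of blocks, let $\Omega_X=\prod_{i\in X}\Omega_i$ and $\ell(X)=\sum_{i\in X}\ell_i$.

A *check* is a pair $(j,\{i,i'\})$ with distinct $i,i'\in K_j$. The number $H$ of checks is bounded by a constant.

The non-terminal nodes of $G$ are partitioned into *cells*. The cells form a tree rooted at $\{r\}$, and edges between non-terminals only join a cell to its parent.

*Layers.* For $j=0,\dots,q$, the cell $L_j$ is a copy of $\Omega_{W_j}$. All of $L_0$ is adjacent to $r$. For $j\ge1$ the parent of $L_j$ is $L_{j-1}$, and two nodes of these layers are adjacent if they agree on $W_{j-1}\cap W_j$. These edges correspond to the strings in $\Omega_{K_j}$.

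*Parity cells.* Let $j\in\{0,q\}$ and $t_l=\min\{ls,t\}$. For $1\le l\le\lceil t/s\rceil$ and $\beta\in\{0,1\}^{t_l}$ there is a cell $C_j(\beta)$, with nodes $(\pi,a')\in\{0,1\}\times\{0,1\}^{t-t_l}$. Write $\beta=\beta^-\beta^+$, where $\beta^-$ has length $t_{l-1}$. The parent cell is $C_j(\beta^-)$. Its node $(\pi,a''a')$ has the single neighbor $(\pi+\langle\beta^+,a''\rangle,a')$ in $C_j(\beta)$, with arithmetic modulo 2. For empty $\beta^-$ the parent is $L_j$, whose node $a$ is read as $(0,a)$.

Thus, for $\beta$ of length $t$, the cell $C_j(\beta)$ has two nodes, $0$ and $1$. The path from $a\in L_j$ down to this cell ends at $\langle\beta,a\rangle$.

*Clauses.* Let $U$ and $U'$ each be a subset of one of the cells above. The *clause* $(U,U')$ consists of three new one-node cells: a node $u$ adjacent to all of $U$, a node $u'$ adjacent to all of $U'$, and a *default node* $o$ adjacent to $r$. We add two kinds of clauses.

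- There is a *pair clause* for each check $(j,\{i,i'\})$ and each $\alpha\in\Omega_i$, $\alpha'\in\Omega_{i'}$. Take one of $L_{j-1},L_j$ whose window contains $i$, and let $U$ be its set of nodes with $a_i\ne\alpha$. Define $U'$ likewise from $i'$ and $\alpha'$. An edge between $L_{j-1}$ and $L_j$ misses $U\cup U'$ exactly when $a_i=\alpha$ and $a_{i'}=\alpha'$.
- There is a *closing clause* for each $\beta\in\{0,1\}^t$ and $\tau\in\{0,1\}$. Here $U$ is the node $\tau$ of $C_0(\beta)$, and $U'$ is the node $\tau+1$ of $C_q(\beta)$.

*Terminals.* A *group* is a layer, a parity cell, or the triple $\{u,u',o\}$ of a clause. Each group receives a new terminal, adjacent exactly to the nodes of that group. Let $R$ be the set of these terminals. All nodes of $V$ have cost one, and $B=2|R|$.

There are $O(2^s)$ pair clauses with $O(2^t)$ edges each, and $O(2^t)$ closing clauses of constant size. Each layer and each level of parity cells contributes $O(2^t)$ nodes and $O(2^{t+s})$ edges. Hence $G$ has $O(2^t)$ nodes and $O(2^{t+s})$ edges.

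Every $a\in\Omega$ defines a solution $T(a)$. Take $r$, all terminals, and the node $a_{W_j}$ of each layer $L_j$. In each parity cell take the neighbor of the node chosen in its parent. In each clause take $u$ if a node of $U$ was chosen, otherwise $u'$ if a node of $U'$ was chosen, and otherwise $o$. This set is connected and contains one node per group, so it is feasible.

### 3.2 The Weights

A *state* of block $i$ consists of a bit $x_{j,i}$ for each window $W_j\ni i$, with $x_{q,i}=x_{0,i}$, and a bit $w_{j,i,i'}$ for each check $(j,\{i,i'\})$. Put $x_{j,i}=0$ for $i\notin W_j$, and fix a block $i^*\in K_q$. A state must satisfy, modulo 2,

$$\sum_{i'\in K_j\setminus\{i\}}w_{j,i,i'}=x_{j-1,i}+x_{j,i}+\mathbf 1[j=q,\ i=i^*]\qquad\text{for all }j\text{ with }i\in K_j.\tag{4}$$

The states of $i$ form a non-empty affine space $\Sigma_i$ over $\mathbb F_2$, in which the $x$-bits can be chosen freely. Let $\Sigma=\prod_i\Sigma_i$. Its size $\omega=|\Sigma|$ is bounded by a constant.

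An element $\zeta\in\Sigma$ *violates* the check $(j,\{i,i'\})$ if $w_{j,i,i'}\ne w_{j,i',i}$. Let $\mathrm{viol}_j(\zeta)$ count the violated checks with index $j$, and let $\mathrm{viol}=\sum_j\mathrm{viol}_j$. With $x_j=\sum_{i\in W_j}x_{j,i}$, summing (4) over $i\in K_j$ gives

$$\mathrm{viol}_j\equiv x_{j-1}+x_j+\mathbf 1[j=q]\pmod 2.\tag{5}$$

A *table* for block $i$ is a map $b_i:\Omega_i\to\Sigma_i$. For $i\notin W_0$, let $\mathcal B_i$ be the set of all tables. For $i\in W_0$, let $\mathcal B_i$ contain those tables for which the bit $x_{0,i}$ of $b_i(\alpha)$ is an affine function $\theta_i(\alpha)$ over $\mathbb F_2$. For $b\in\mathcal B=\prod_i\mathcal B_i$ write

$$b(a)=(b_i(a_i))_i\in\Sigma,\qquad \theta(a)=\sum_{i\in W_0}\theta_i(a_i)=\langle\beta,a_{W_0}\rangle+\theta^0 .$$

A uniformly random $b$ is obtained by first choosing the $\theta_i$ uniformly. All entries $b_i(\alpha)$ are then chosen independently and uniformly, subject to the prescribed bits. In particular, any two distinct entries of a random table are independent and uniform on $\Sigma_i$.

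For $b\in\mathcal B$, call the following clauses *penalized*:

- the pair clauses for which $b_i(\alpha)$ and $b_{i'}(\alpha')$ violate the associated check;
- the two closing clauses of the linear part $\beta$ of $\theta$.

The vector $p^b$ equals $-1$ on the default nodes of penalized clauses and $0$ elsewhere. Let $\mathcal W=\{p^b:b\in\mathcal B\}$. The solution $T(a)$ chooses the same string in $L_0$ and $L_q$, so it uses no default node of a closing clause. Therefore

$$p^b(T(a))=-\mathrm{viol}(b(a)).\tag{6}$$

### 3.3 The Bound of the Arborescence Model

**Proposition 1.** *For every $b\in\mathcal B$ and weights $p^b$, we have $v_{LP}(SA_r)\le-1$.*

*Proof.* Let $(y,z)$ be feasible for the LP. Take a group $\Gamma$ with terminal $v$. By (1), and by (2) for $S=\Gamma\cup\{v\}$, we have $y(\Gamma)-z(v,\Gamma)\ge1$. The budget then forces $y(\Gamma)=1$ for every group, and $z=0$ on all arcs leaving terminals.

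Let $Y$ be a layer or a parity cell, with parent $Y^-$. Apply (2) to the set consisting of $Y$, all its descendant cells and the terminal of $Y$. This gives $z(Y^-,Y)\ge1=y(Y)$, so $z$ vanishes on all other arcs entering $Y$. Thus, between non-terminals of $V$, only arcs from a parent cell to a child cell can be positive.

For $1\le j\le q$, the values of $z$ on the arcs from $L_{j-1}$ to $L_j$ form a probability distribution $P_j$, whose marginal on $L_j$ is $y$. For $v\in L_{j-1}$, apply (2) to the set consisting of $v$, $L_j$ and the terminal of $L_j$. This gives $z(v,L_j)\le y_v$. Both sides sum to one over $v$, so the marginal of $P_j$ on $L_{j-1}$ is also $y$.

For a pair clause with index $j$, apply (2) to $U\cup U'$ together with the clause and its terminal. We obtain

$$y_o\ge P_j[\text{the edge misses }U\cup U'].\tag{7}$$

Through $b$, each node of $L_j$ determines the bit $x_j$. Give the node the *label* $x_j+\theta^0+\mathbf 1[j=q]$. The label of $a\in L_0$ is $\langle\beta,a\rangle$, and that of $a\in L_q$ is $\langle\beta,a\rangle+1$. Let $\pi_j$ be the $P_j$-probability that the ends of the edge have different labels. By (5), such an edge violates a check with index $j$, so it misses $U\cup U'$ for a penalized pair clause with that index. By (7), the default nodes of penalized pair clauses have total $y$-value at least $\sum_j\pi_j$.

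Now take the closing clause of $(\beta,\tau)$, with default node $o_\tau$. Let $S$ contain this clause, its terminal, all layer nodes with label $\tau$, and all nodes of parity cells from which a downward path leads to $U\cup U'$. A positive arc entering $S$ ends at $o_\tau$ or at a layer node. Hence (2) gives

$$1\le y_{o_\tau}+y(S\cap L_0)+\sum_{j=1}^qP_j[\text{tail label}\ne\tau,\ \text{head label}=\tau].$$

Adding this for $\tau=0,1$ yields $y_{o_0}+y_{o_1}+\sum_j\pi_j\ge1$. Therefore $(p^b)^Ty\le-1$. $\square$

## 4. Polyhedral Results

Expectations are over uniform distributions unless stated otherwise. A set $X$ of blocks is *small* if $\ell(X)<2t+s$, and *large* otherwise.

### 4.1 A Locally Consistent Density

Choose an origin in each $\Sigma_i$, so that $\Sigma$ becomes a vector space over $\mathbb F_2$. Its characters are the products $\chi=\prod_i\chi_i$ of $\pm1$-valued characters of the $\Sigma_i$. The *support* of $\chi$ is the set of blocks with non-trivial $\chi_i$.

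The next lemma says that a small set of blocks cannot detect the contradiction in (5). The proof keeps a single violation out of its sight, as in the havens of Seymour and Thomas [12].

**Lemma 1.** *There is a function $\lambda=\sum_\chi\hat\lambda_\chi\chi$ on $\Sigma$, with $\sum_\chi|\hat\lambda_\chi|\le\omega$, such that:*

*(i) $\mathbb E\lambda=1$ and $\mathbb E[\lambda\cdot\mathrm{viol}]=0$;*

*(ii) $\mathbb E[\lambda\mid\zeta_X]\ge0$ for every small $X$;*

*(iii) $\mathbb E\big[\lambda\prod_{i\in Y}(-1)^{x_{0,i}}\mid\zeta_X\big]=0$ for every $X$ and every $Y$ with $\emptyset\ne Y\subsetneq W_0\setminus X$.*

*Proof.* Arrange the segments in a cycle in which $W_j$ links $K_j$ to $K_{j+1}$, with indices modulo $q$. Given a small $X$, delete the links $W_j\subseteq X$.

We claim that some component has at least $h+1$ segments. Otherwise all component sizes $g_1,g_2,\dots$ are at most $h$, and they sum to $2h+1$. The deleted windows cover $\sum_l\min\{t,sg_l\}$ positions. According as zero, one, two or at least three of the numbers $sg_l$ reach $t$, this sum is at least

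$$(2h+1)s,\qquad t+(h+1)s,\qquad 2t+s,\qquad 3t.$$

Each of these is at least $2t+s$, a contradiction.

Let $J(X)$ be this unique component. A check is *$X$-good* if its segment lies in $J(X)$ and at least one of its blocks is outside $X$. Every segment of $J(X)$ has an undeleted link, and hence an $X$-good check. If $X\subseteq X'$ are small, then $J(X')\subseteq J(X)$, so every $X'$-good check is $X$-good.

For $i\notin X$, each of the following moves preserves (4), changes only the state of $i$, and toggles exactly two checks:

- flip $w_{j,i,i'}$ and $w_{j,i,i''}$, where $i'\ne i''$;
- for $i\in W_j$, flip $w_{j,i,i'}$, $x_{j,i}$ and $w_{j+1,i,i''}$.

Moves of the first kind connect all $X$-good checks of one segment. Moves of the second kind connect neighboring segments of $J(X)$.

For a check $\varphi$, let $\nu_\varphi$ be the uniform distribution on the elements of $\Sigma$ that violate exactly $\varphi$. Such elements exist: set one bit $w_{q,i^*,i'}$ to one and all other bits to zero, and apply the moves with $X=\emptyset$. The moves are bijections that fix $\zeta_X$. Hence all $\nu_\varphi$ with $\varphi$ $X$-good have the same marginal $\mu_X$ on $X$. For small $X\subseteq X'$, the marginal of $\mu_{X'}$ on $X$ is $\mu_X$.

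If $\chi$ has small support $X$, put $\hat\lambda_\chi=\mathbb E_{\mu_X}\chi$. Otherwise put $\hat\lambda_\chi=0$. For small $X$, Fourier inversion shows that $\mathbb E[\lambda\mid\zeta_X]$ is the density of $\mu_X$. This proves (ii) and $\mathbb E\lambda=1$. The two blocks of a check form a small set $X$, and that check is not $X$-good. So it is never violated under $\mu_X$, which completes (i).

For (iii), take $i\in Y$ and $i'\in W_0\setminus(X\cup Y)$. Flip $x_{0,i}$ and $x_{0,i'}$, together with $w_{j,i,i'}$ and $w_{j,i',i}$ for $j\in\{1,q\}$. This translation preserves (4) and the set of violated checks. It therefore preserves every $\nu_\varphi$. A character whose sign it changes thus has coefficient zero, so it also preserves $\lambda$. It fixes $\zeta_X$ and changes the sign of the product in (iii), which proves the statement. $\square$

For Sections 4.2 and 4.3, fix a relaxation with $M$ inequalities and $d$ variables whose value is at most $-\varepsilon$ on all of $\mathcal W$. For each $a\in\Omega$, fix a solution that extends $T(a)$. Let $f_l(a)\ge0$ be its slack in the $l$-th inequality, and let $f_0=1$. By LP duality and (6), there are multipliers $g_l(b)\ge0$ such that

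$$\sum_{l=0}^Mf_l(a)g_l(b)=\mathrm{viol}(b(a))-\varepsilon\le H\qquad\text{for all }a,b.\tag{8}$$

Since $b(a)$ is uniform on $\Sigma$ for random $a$ and $b$, Lemma 1(i) gives

$$\sum_{l=0}^M\mathbb E_{a,b}\big[f_l(a)g_l(b)\lambda(b(a))\big]=-\varepsilon.\tag{9}$$

We show that the left-hand side cannot be this negative if $M$ or $d$ is too small.

### 4.2 The Number of Inequalities

**Lemma 2.** *For every $\eta>0$ there is a constant $C_\eta$ such that all $f:\Omega\to[0,1]$ and $g:\mathcal B\to[0,1]$ satisfy*
$$\mathbb E[f(a)g(b)\lambda(b(a))]\ge-\eta\,\mathbb Ef\,\mathbb Eg-C_\eta/\Lambda .$$

*Proof.* Let $\kappa$ be a large constant integer, and put $C_\eta=\omega2^{3k\kappa}$. Since $|\lambda|\le\omega$, we may assume that $\mathbb Ef\,\mathbb Eg\ge2^{3k\kappa}/\Lambda$. Let $P$ and $P'$ be the distributions proportional to $f$ and $g$. It suffices to show that $\mathbb E_{P\times P'}\lambda(b(a))\ge-\eta$.

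We condition in opposite orders on the two sides, as in information complexity [2]. Define the *types* $e(a),e'(b)\in\mathbb Z^k$ by

$$e_i=\big\lfloor\log_2\big(|\Omega_i|\,P(a_i\mid a_{<i})\big)\big\rfloor,\qquad e'_i=\big\lfloor\log_2\big(|\mathcal B_i|\,P'(b_i\mid b_{>i})\big)\big\rfloor .$$

Let $P_e$ and $P'_{e'}$ be the probabilities of the types. The events $e_i<-\kappa$ and $e'_i<-\kappa$ each have probability at most $2^{-\kappa}$. We discard them, at a loss of at most $2k\omega2^{-\kappa}$.

Consider a remaining pair of types of positive probability, and put $\sigma=e+e'$. Then $\sigma_i\ge-2\kappa$. Multiplying the conditional probabilities gives

$$\sum_i\sigma_i\le-\log_2(\mathbb Ef\,\mathbb Eg)\le2t+s-3k\kappa.\tag{10}$$

*Step 1: a bound for one character.* We claim that, if $i$ is in the support of $\chi$, then

$$\Big|\sum_{e(a)=e,\ e'(b)=e'}P(a)P'(b)\chi(b(a))\Big|\le2\cdot2^{-(\ell_i-\sigma_i)/2}\sqrt{P_eP'_{e'}}.\tag{11}$$

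Fix $a_{<i}$ and $b_{>i}$. The factors of $\chi$ with index above $i$ now depend only on $a$, and those with index below $i$ only on $b$. Summing over $a_{>i}$ and $b_{<i}$ leaves an expression

$$\sum_{a_i,b_i}\phi(a_i)\,\phi'(b_i)\,\chi_i(b_i(a_i)).$$

Here $\|\phi\|_1\le P(a_{<i},e)$, the joint probability of the prefix and the type. By the definition of $e_i$, also $\|\phi\|_\infty\le P(a_{<i})2^{e_i+1}/|\Omega_i|$. The analogous bounds hold for $\phi'$.

By pairwise independence, the matrix $(\chi_i(b_i(a_i)))_{a_i,b_i}$ has orthogonal rows, so its operator norm is $\sqrt{|\mathcal B_i|}$. Using $\|\phi\|_2^2\le\|\phi\|_1\|\phi\|_\infty$, the expression has absolute value at most

$$2\cdot2^{-(\ell_i-\sigma_i)/2}\sqrt{P(a_{<i})P(a_{<i},e)}\,\sqrt{P'(b_{>i})P'(b_{>i},e')}.$$

Summing over $a_{<i}$ and $b_{>i}$ with the Cauchy–Schwarz inequality proves (11).

*Step 2: choosing a small set.* Sort the blocks by non-decreasing $\ell_i-\sigma_i$, breaking ties by index. Let $Y$ be the shortest large prefix. Let $\gamma$ be the value of $\ell_i-\sigma_i$ at its last block, and let $X$ be $Y$ without that block.

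The integers $\sigma_i-\ell_i+\gamma$ for $i\in Y$, and $\sigma_i+2\kappa$ for $i\notin Y$, are non-negative. By (10) their sum is at most $|Y|\gamma-k\kappa$. Hence $\gamma\ge\kappa$, and at most $2^k(k\gamma+1)^k$ vectors $\sigma$ give the same $\gamma$.

Write $\lambda$ as $\mathbb E[\lambda\mid\zeta_X]$ plus the terms $\hat\lambda_\chi\chi$ whose support is not contained in $X$. The first part is non-negative because $X$ is small. Each other term involves a block with $\ell_i-\sigma_i\ge\gamma$. By (11), this pair of types contributes at least $-2\omega2^{-\gamma/2}\sqrt{P_eP'_{e'}}$.

*Step 3: summation.* For each fixed $\sigma$, Cauchy–Schwarz gives $\sum_{e+e'=\sigma}\sqrt{P_eP'_{e'}}\le1$. Therefore

$$\mathbb E_{P\times P'}\lambda(b(a))\ge-2k\omega2^{-\kappa}-2^{k+1}\omega\sum_{\gamma\ge\kappa}(k\gamma+1)^k2^{-\gamma/2}.$$

This is at least $-\eta$ for a sufficiently large constant $\kappa$. $\square$

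**Proposition 2.** *We have $M+1=\Omega(\Lambda)$.*

*Proof.* By (8), each product $f_lg_l$ can be written as $Hfg$ with $f$ and $g$ taking values in $[0,1]$. Also $\sum_l\mathbb Ef_l\,\mathbb Eg_l\le H$. Lemma 2 and (9) give
$$\varepsilon\le\eta H+(M+1)HC_\eta/\Lambda .$$
Take $\eta=\varepsilon/(2H)$. $\square$

### 4.3 The Number of Variables

We use McDiarmid's inequality [9]. If $\Phi$ is a function of independent random variables, and changing the $j$-th variable changes $\Phi$ by at most $c_j$, then
$$\Pr[\Phi<\mathbb E\Phi-\eta]\le\exp\Big(-2\eta^2\big/\sum\nolimits_jc_j^2\Big).$$

**Proposition 3.** *If $M\ge2$, then $d=\Omega\big(\Lambda/(\log M)^{4k}\big)$.*

*Proof.* Slacks are affine functions of the variables, so $f_0,\dots,f_M$ span a space $\mathcal F$ of dimension at most $d+1$. We use the inner product $\langle f,f'\rangle=\mathbb E_a[f(a)f'(a)]$ and its norm. Let $\Pi$ be the orthogonal projection onto $\mathcal F$.

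Put $\eta=\varepsilon/(6\omega H)$. For a parameter $\rho>1$, let $D=\lceil k\rho/\eta\rceil$ and $Z=(D+1)^{2k}$. Choose $\rho=O(\log M)$ so large that

$$(M+1)\,Z\,\exp\big(-\eta^2\rho/(2k\omega^2)\big)\le\eta.\tag{12}$$

*Step 1: splitting each slack function.* A *box* is a subset of $\Omega$ obtained by fixing $a_i$ for $i$ in a set $X$, and excluding some values of $a_i$ for each $i\notin X$.

Fix $l$ with $f_l\ne0$, and let $P$ be the distribution proportional to $f_l$. A box $Q$ is *spread* if $P(a_i=\alpha\mid Q)\le1/\rho$ for all $i\notin X$ and all $\alpha$. Starting from $\Omega$, split each box that is not spread into the branches $a_i=\alpha$ and $a_i\ne\alpha$, for an offending pair $(i,\alpha)$. Drop boxes of probability zero, and stop at depth $D$.

At each split, a point drawn from $P$ takes the first branch with conditional probability more than $1/\rho$. It can do so at most $k$ times, so its expected depth is at most $k\rho$. By Markov's inequality, the leaves that are not spread have total probability at most $\eta$.

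A leaf is determined by the depths at which its path takes the first branch. Hence there are at most $(D+1)^k$ leaves. By expanding the exclusions, we write the indicator of a leaf as a signed sum of at most $(D+1)^k$ functions $\mathbf 1[a_Y=\alpha]$, with $Y\supseteq X$ and $\alpha\in\Omega_Y$. For each $l$ this gives at most $Z$ terms. None of this depends on $b$.

*Step 2: random tables.* For a spread leaf $Q$ with fixed set $X$, put
$$\Phi(b)=\mathbb E_P[\lambda(b(a))\mid a\in Q].$$
Condition on all $\theta_i$ and on the states $\zeta_X$ that $b$ assigns to the fixed values. Let $\bar\Phi$ be the conditional mean of $\Phi$.

The entries $b_i(\alpha)$ with $i\notin X$ remain independent. Changing one of them changes $\Phi$ by at most $2\omega P(a_i=\alpha\mid Q)$, and the squares of these bounds sum to at most $4k\omega^2/\rho$. By McDiarmid's inequality and (12), with probability at least $1-\eta$ we have

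$$\Phi\ge\bar\Phi-\eta\quad\text{for all spread leaves of all }f_l.\tag{13}$$

We next bound $\bar\Phi$. For fixed $a\in Q$, the states $b_i(a_i)$ with $i\notin X$ are independent and uniform, subject only to $x_{0,i}=\theta_i(a_i)$ for $i\in W_0\setminus X$. Expand the conditional expectation of $\lambda$ in the parities of these bits. By Lemma 1(iii), only the empty and the full parity can occur. Hence

$$\bar\Phi=\mathbb E[\lambda\mid\zeta_X]+\xi\,\mathbb E_P\big[(-1)^{\theta(a)}\mid Q\big]\qquad\text{for some }|\xi|\le\omega .$$

There are three cases.

- If $X\cup W_0$ is small, then $\bar\Phi\ge0$, because $\bar\Phi$ is an average of values of $\mathbb E[\lambda\mid\zeta_{X\cup W_0}]$.
- If $X$ is small and $X\cup W_0$ is large, then Lemma 1(ii) gives $\langle f_l,\mathbf 1_Q\rangle\bar\Phi\ge-\omega|\langle f_l,\mathbf 1_Q(-1)^\theta\rangle|$.
- If $X$ is large, then $\langle f_l,\mathbf 1_Q\rangle\bar\Phi\ge-\omega\langle f_l,\mathbf 1_Q\rangle$.

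In the last two cases, expand $\mathbf 1_Q$ as in Step 1. For each $l$ we obtain a list $\Psi_l$ of at most $Z$ functions, with repetitions allowed. Each has one of the forms

$$\psi_\alpha=\mathbf 1[a_Y=\alpha](-1)^{\theta(a)}\ \text{ with }Y\cup W_0\text{ large},\qquad \psi_\alpha=\mathbf 1[a_Y=\alpha]\ \text{ with }Y\text{ large}.$$

Put $\Delta(b)=\sum_lg_l(b)\sum_{\psi\in\Psi_l}|\langle f_l,\psi\rangle|$.

Now estimate the left-hand side of (9). There are three further losses: the tables for which (13) fails, the leaves that are not spread, and the error $\eta$ in (13). By (8), each is at most $\eta\omega H$. Thus $\varepsilon\le3\eta\omega H+\omega\,\mathbb E\Delta$, that is,

$$\mathbb E\Delta\ge\varepsilon/(2\omega).\tag{14}$$

*Step 3: the dimension bound.* Divide the terms of $\Delta(b)$ into at most $2^{k+2}$ classes, according to $Y$, the form of $\psi$, and the sign of $\langle f_l,\psi\rangle$. Fix a class. For $\alpha\in\Omega_Y$, let $F_\alpha$ be the sum of $g_l(b)f_l$ over the terms of the class with index $\alpha$.

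Then $F_\alpha\in\mathcal F$ and $F_\alpha\ge0$. By (8), $\sum_\alpha F_\alpha\le ZH$ pointwise, and so $\sum_\alpha\|F_\alpha\|^2\le(ZH)^2$. The class therefore contributes

$$\sum_\alpha|\langle F_\alpha,\psi_\alpha\rangle|=\sum_\alpha|\langle F_\alpha,\Pi\psi_\alpha\rangle|\le ZH\Big(\sum_\alpha\|\Pi\psi_\alpha\|^2\Big)^{1/2}.$$

Let $Y'=Y\cup W_0$ for the first form and $Y'=Y$ for the second. In both cases $|\Omega_{Y'}|\ge\Lambda$. The function $\theta$ is a uniformly random affine function of $a_{W_0}$, so the signs $(-1)^\theta$ at distinct values of $a_{W_0}$ are uncorrelated. Hence every function $\phi$ on $\Omega$ satisfies

$$\mathbb E_\theta\sum_{\alpha\in\Omega_Y}\langle\phi,\psi_\alpha\rangle^2=\sum_{\alpha'\in\Omega_{Y'}}\langle\phi,\mathbf 1[a_{Y'}=\alpha']\rangle^2\le\frac{\|\phi\|^2}{\Lambda}.$$

The last step is Bessel's inequality: these indicators are orthogonal and have squared norm $1/|\Omega_{Y'}|$.

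Summing over an orthonormal basis of $\mathcal F$ gives $\mathbb E_\theta\sum_\alpha\|\Pi\psi_\alpha\|^2\le(d+1)/\Lambda$. By Jensen's inequality,

$$\mathbb E\Delta\le2^{k+2}ZH\sqrt{(d+1)/\Lambda}.$$

Together with (14) and $Z=O((\log M)^{2k})$, this proves the proposition. $\square$

### 4.4 Consequences for the MIP Models

*Proof of Theorem 1.* Put $h=\lceil2/\delta\rceil$. Choose a constant $C_1\ge1$ such that $G$ always has at most $C_12^t$ nodes and $C_12^{t+s}$ edges. Let $t$ be the largest even integer with $C_12^t\le n$. Let $s$ be the largest even integer with $s\le\min\{t,\log_2(m/n)\}$.

Then $s\ge\delta t-2$, so $2\le s\le t\le hs$ for large $n$. The graph has at most $n$ nodes and $m$ edges. Since $2^t=\Omega(n)$ and $2^s=\Omega(m/n)$, we have $\Lambda=\Omega(nm)$. Propositions 1, 2 and 3 now give the theorem. $\square$

Neither terminals nor negative weights are needed if we ask for the full strength of $(SA_r)$.

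**Corollary 1.** *Let $G$ be the graph of Theorem 1. Consider a relaxation of the RMWCS on $G$ with $R=\emptyset$, having $M$ inequalities and $d$ variables. Suppose that its value is at most $v_{LP}(SA_r)$ either*

*(i) for all node weights, or*

*(ii) for all non-negative weights and costs and all $B>0$, when the budget constraint is added to both models.*

*Then $M=\Omega(nm)$ and $d=\Omega(nm/(\log M)^C)$.*

*Proof.* Add the bounds $0\le y\le1$. Let $\mathcal Q$ and $\mathcal A$ be the projections onto $y$ of the relaxation and of the LP of $(SA_r)$, both without terminals and budget. We claim that $\mathcal Q\subseteq\mathcal A$.

Otherwise some $p'$ strictly separates a point $\hat y\in\mathcal Q$ from $\mathcal A$, with the larger value at $\hat y$. This contradicts (i). For (ii), note that $\hat y\ne0$, since $0\in\mathcal A$. Choose positive costs $c$ with $p=p'+c\ge0$, and let $B=c^T\hat y$. Then $p^T\hat y>p^Ty$ for all $y\in\mathcal A$ with $c^Ty\le B$, again a contradiction.

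Now add the constraints (3) of our instance. The resulting relaxation has value at most $-1$ on $\mathcal W$. It has $d$ variables and at most $M+2n+1$ inequalities, so Theorem 1 applies with $\varepsilon=1$. $\square$

The flow model has the value $v_{LP}(SA_r)$ and size $O(nm)$. The bound on $M$ is thus tight up to a constant factor. For polynomial $M$, the bound on $d$ is tight up to a polylogarithmic factor.

**Corollary 2.** *For all large $n$ there is an acyclic digraph with at most $n$ nodes such that, for the RMWCS with $R=\emptyset$, the LP of $(CUT_r)$ is described by $O(n)$ inequalities, while every relaxation that is at least as strong as $(SA_r)$ for all node weights has $\Omega(n^3)$ inequalities.*

*Proof.* Take $m=n^2$, so that $s=t$. Orient the edges from parent cells to child cells and from groups to terminals. Delete the nodes that cannot be reached from $r$. Every $T(a)$ remains feasible, and every LP solution of $(SA_r)$ extends by zeros to one on $G$. So the proofs of Theorem 1 and Corollary 1 apply unchanged.

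Consecutive layers are now completely joined, and there is only one level of parity cells. Apart from $r$ and layer nodes, a node $v$ has at most five ancestors. Call two ancestors in the same layer equivalent if they have the same out-neighbors among these five nodes and $v$. Equivalent nodes can replace each other on any $(r,v)$ path, so a minimal $(r,v)$ separator contains all or none of each class. There are $O(1)$ classes, and hence $O(1)$ minimal separators for each $v$. Together with $0\le y\le1$, their inequalities imply all others. $\square$

**Conclusion.** For $m\ge n^{1+\delta}$, restricting the objective to node weights does not reduce the worst-case size of a relaxation with the bounds of the arborescence model. A model with polynomially fewer variables than the flow model must be weaker or must have $2^{n^{\Omega(1)}}$ inequalities. These results concern systems fixed before the weights are known, so they do not bound the number of cuts that branch-and-cut generates for one objective. We have not determined the smallest size of a relaxation that only has to match the node-separator model.
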